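# Minimax Analysis of Coherent Imaging with Correlated Looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilook coherent imaging system records $y_l=A_lX_ow_l+z_l\in\mathbb R^m$, $l=1,\dots,L$, where $X_o=\mathrm{diag}(x_o)$ holds an image with $n$ pixels and $w_l$ is speckle noise. Such systems are designed to make the speckle independent across looks, and the existing minimax theory assumes that it is. We ask how correlated the speckle ought to be. We allow arbitrary correlations across looks, both for the speckle and for the Gaussian forward operators. Under a mild restriction on $L$, the minimax risk for image classes of complexity $k$ has order
$$\min\Big\{1,\frac{k\log n}{nL_{\rm eff}}\Big\},$$
where the effective number of looks $L_{\rm eff}$ is given by a deterministic $L\times L$ matrix equation. When $m<n$ and there is no additive noise, independence is the worst of all nonsingular speckle correlations. With varying operators, Markov speckle of suitable coherence time lowers the risk by the factor $\min(L,n/m)$. For $L\ge n/m$ it attains the rate $k\log n/(mL)$, which no nonadaptive system can improve. A fixed operator gains nothing.

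## 1 Introduction

### 1.1 Motivation and main objective

Digital holography, synthetic aperture radar and other coherent modalities are commonly described by the model
$$y_l=A_lX_ow_l+z_l,\qquad l=1,\dots,L.\tag{1.1}$$
Here $A_l\in\mathbb R^{m\times n}$ is known, $w_l\sim N(0,I_n)$ is the speckle, and $z_l\sim N(0,\sigma^2I_m)$ is additive noise. For Gaussian operators and independent speckle, Xing, Jana and Maleki [12] showed that the minimax mean squared error for image classes of complexity $k$ has order
$$\frac{k\log n}{n\,\gamma^2L},\qquad \gamma:=\frac{m}{\max(m,n,\sigma^2)}.\tag{1.2}$$
They found essentially the same rate whether the operator is redrawn for each look or held fixed.

Correlation between the $w_l$ is usually regarded as a hardware defect [4]. There is a simple reason to question this view. Suppose the speckle is frozen over blocks of $p$ looks while the operator is redrawn. Each block is then one look with $pm$ sensors, so (1.2) improves by the factor $p$ as long as $p\le1/\gamma$. This is the principle of aperture synthesis.

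Real speckle, however, drifts gradually. Its looks cannot be stacked, and they cannot be decorrelated either, because they pass through different operators. This leads to three questions.

1. What is the minimax risk under a general correlation across looks?
2. Which speckle correlation is the best, and which is the worst?
3. How fast must the forward operator change for correlation to be useful?

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. Boldface matrices act on vectors stacked over the looks. We put $\bar n=\max(m,n)$ and $\phi(M)=M(I+M)^{-1}$. The map $\phi$ preserves the order on positive semidefinite matrices.

Constants $c,C>0$, including those hidden in $\asymp$, depend at most on the class parameters $x_{\min},x_{\max},a,b$ introduced below. We often use the following fact: if $D$ is symmetric and $0\preceq P_i\preceq P_i'$, then
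$$\operatorname{Tr}(P_1DP_2D)\le\operatorname{Tr}(P_1'DP_2'D).\tag{1.3}$$

### 1.3 Organization of the paper

Section 2 states the results and Section 3 relates them to earlier work. Section 4 collects tools, two of which are proved in the appendix. Sections 5 and 6 prove the lower and upper bounds. Section 7 derives the explicit rates.

## 2 Our main contributions

### 2.1 The model and the choice of $\mathcal C$

Let $R$ and $\Gamma$ be $L\times L$ positive semidefinite matrices with unit diagonal. We make the following assumptions in (1.1).

- The vectors $(w_{1,i},\dots,w_{L,i})$, $i\le n$, are i.i.d. $N(0,R)$.
- The vectors $(A_{1,ji},\dots,A_{L,ji})$, $j\le m$, $i\le n$, are i.i.d. $N(0,\Gamma)$.
- The $z_l$ are i.i.d., and the operators, speckle and additive noise are mutually independent.

The two models of [12] have $R=I$, with $\Gamma=I$ (varying operators) or $\Gamma=\mathbf 1\mathbf 1^\top$ (fixed operator).

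We use the image classes of [12]. Fix $0<x_{\min}<x_{\max}$. For $k\ge1$, let $\mathcal F_{a,b,k,n}$ consist of the sets $\mathcal C\subset[x_{\min},x_{\max}]^n$ whose Euclidean covering numbers satisfy $N_\varepsilon(\mathcal C)\le(an^b/\varepsilon)^k$ for $0<\varepsilon\le an^b$. The minimax risk is
$$\mathcal R_2(\mathcal C)=\inf_{\hat x}\sup_{x_o\in\mathcal C}\frac1n\,\mathbb E\|\hat x-x_o\|^2,$$
where $\hat x$ may use the data, the operators, $R$ and $\sigma$.

### 2.2 Main theoretical result

**Definition 2.1.** For $\sigma>0$, let $S\succ0$ and $H$ be the unique solution (see Lemma 4.1) of
$$S=\sigma^2I+n\,\Gamma\circ\big(R^{1/2}(I+H)^{-1}R^{1/2}\big),\qquad H=m\,R^{1/2}(\Gamma\circ S^{-1})R^{1/2}.\tag{2.1}$$
The *effective number of looks* is
$$L_{\rm eff}=\|H(I+H)^{-1}\|_{\rm HS}^2\in(0,L].$$
For $\sigma=0$ it is the monotone limit as $\sigma\downarrow0$.

Informally, $S$ is the covariance across looks of the noise and interference at one sensor. The matrix $H$ is the signal-to-noise ratio at which the speckle history of one pixel is observed. A mode of that history with signal-to-noise ratio $h$ counts as $(h/(1+h))^2$ looks.

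Suppose the looks split into groups of size at most $q$, with $\Gamma_{ll'}=0$ across groups. One can always take $q=L$, and one can take $q=1$ for independent operators. For a small absolute constant $c_0$, we assume
$$m,n\ge2,\qquad q\log^3(2\bar nL)\le c_0\bar n.\tag{2.2}$$

**Theorem 2.2.** Assume (2.2). For all $R$, $\Gamma$, $\sigma\ge0$ and $\mathcal C\in\mathcal F_{a,b,k,n}$,
$$\mathcal R_2(\mathcal C)\le C\min\Big\{1,\frac{k\log(nL)}{nL_{\rm eff}}\Big\}.$$

**Theorem 2.3.** Assume (2.2) and
$$a\ge x_{\max}-x_{\min},\qquad b\ge1,\qquad n\ge256,\qquad k\log n\le n.\tag{2.3}$$
For all $R$, $\Gamma$ and $\sigma\ge0$,
$$\sup_{\mathcal C\in\mathcal F_{a,b,k,n}}\mathcal R_2(\mathcal C)\ge c\min\Big\{1,\frac{k\log n}{nL_{\rm eff}}\Big\}.$$

The bounds match when $\log L=O(\log n)$, as is also assumed in [12]. The constants do not depend on $R$ or $\Gamma$, which may be singular, ill conditioned or nonstationary. Some restriction on $q$ is unavoidable, since infinitely many looks through one operator reveal only $AX_o^2A^\top$.

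### 2.3 Interpretation of results

**Proposition 2.4.**

(a) If $R=I$ or $\Gamma=\mathbf 1\mathbf 1^\top$, then, summing over the nonzero eigenvalues $\lambda_j$ of $R$,
$$L_{\rm eff}\asymp\sum_j\Big(\frac{m\lambda_j}{\sigma^2+\bar n\lambda_j}\Big)^2.$$

(b) For all $R$ and $\Gamma$, $\;L_{\rm eff}\le\min(\gamma L,\gamma^2L^2)$.

(c) If $m<n$ and $R$ is invertible, then
$$L_{\rm eff}\ge\frac{m^2L}{n^2}\Big(1-\frac{\sigma^2}{(n-m)\lambda_{\min}(R)}\Big)_+^2,$$
with equality when $\sigma=0$ and $R=I$.

(d) Let $\sigma>0$ and $H_0=mR^{1/2}\big(\Gamma\circ(\sigma^2I+n\,\Gamma\circ R)^{-1}\big)R^{1/2}$. Then
$$\frac{\|H_0\|_{\rm HS}}{1+\|H_0\|}\le\sqrt{L_{\rm eff}}\le12\|H_0\|_{\rm HS}.$$

**Remark 2.5 (Independence is the worst case).** Part (a) with $R=I$ recovers (1.2). Part (c) shows that in a noiseless undersampled system, $R=I$ minimizes $L_{\rm eff}$ among all invertible $R$, whatever $\Gamma$ is.

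**Remark 2.6 (Comparison with the equivalent number of looks).** Averaging $L$ correlated intensities reduces their variance by the factor $L^2/\|R\|_{\rm HS}^2$. This is the classical equivalent number of looks [5]. For $\Gamma=I$ and $m\|R\|\le n+\sigma^2$, part (d) gives
$$L_{\rm eff}\asymp\gamma^2\|R\|_{\rm HS}^2.$$
In this range the minimax rate is *proportional* to the classical figure of merit, so that figure ranks speckle correlations in the reverse order.

### 2.4 The optimal coherence time

Consider the Markov speckle model of [4], in which $R_{ll'}=\rho^{|l-l'|}$ with $0\le\rho<1$. Its coherence time is $\tau=1/(1-\rho)$.

**Theorem 2.7.** For Markov speckle and $\Gamma=I$,
$$L_{\rm eff}\asymp\min\Big\{\gamma^2L\min(\tau,L),\ \ \gamma L,\ \ 1+L\sqrt{\frac{m}{\sigma^2\tau}}\Big\}.$$
The last term is omitted if $\sigma=0$.

By Proposition 2.4(b), the choice $\tau=1/\gamma$ is optimal up to constants among all pairs $(R,\Gamma)$. When $\max(m,\sigma^2)\le n\le mL$, there are three regimes.

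| Coherence time | Minimax rate, before truncation at 1 |
|---|---|
| $1\le\tau\le n/m$ | $\dfrac{nk\log n}{m^2L\tau}$ |
| $n/m\le\tau\le n^2/(m\sigma^2)$ | $\dfrac{k\log n}{mL}$ |
| $\tau\ge n^2/(m\sigma^2)$ | $\dfrac{k\log n}{n}\min\Big\{1,\dfrac{\sigma}{L}\sqrt{\dfrac{\tau}{m}}\Big\}$ |

The middle rate is that of linear regression with $mL$ measurements at constant signal-to-noise ratio. The extra factor $n/m$ in (1.2) is therefore a cost of refreshing the speckle too quickly. Other operators cannot improve the middle rate.

**Theorem 2.8.** Assume (2.3). Let $A_1,\dots,A_L$ be arbitrary known $m\times n$ matrices, either deterministic or independent of the speckle and additive noise. For every $R$ and $\sigma\ge0$,
$$\sup_{\mathcal C\in\mathcal F_{a,b,k,n}}\mathcal R_2(\mathcal C)\ge c\min\Big\{1,\frac{k\log n}{L\min(m,n)}\Big\}.$$

### 2.5 How fast should the forward model vary?

Let $\max(m,\sigma^2)\le n$. By Proposition 2.4(a), a fixed operator has $L_{\rm eff}\le C\gamma^2L$ for every $R$. Varying operators can exceed this by the factor $\min(L,n/m)$. Thus the equivalence of the two designs found in [12] does not survive speckle correlation. The next result describes the transition between them.

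**Theorem 2.9.** Let $\sigma=0$, and let the speckle be Markov with $\tau\le\min(L,n/m)$. Let $\Gamma_{ll'}=\rho_A^{|l-l'|}$ with $0\le\rho_A<1$, and put $\tau_A=1/(1-\rho_A)$. Then
$$L_{\rm eff}\asymp\frac{m^2L}{n^2}\Big(1+\min\Big\{\tau,\frac{\tau^3}{\tau_A^2}\Big\}\Big).$$

Operators that decorrelate as fast as the speckle are as good as independent ones. Slower operators retain part of the gain, which disappears only at $\tau_A\asymp\tau^{3/2}$.

## 3 Related works

1. **Independent speckle.** The analysis of (1.1) began with [15, 3], and [12] obtained matching minimax bounds. Later work treats atmospheric phase distortion [7] and efficient algorithms [2]. The latter also removes an $L$-independent term from the fixed-operator bound of [12]. All these papers take $R=I$. Even in that case, Theorem 2.3 dispenses with the assumptions of [12] that $\log m\asymp\log n$ and that $k/n$ and the risk are polynomially small.

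2. **Correlated speckle with a fixed operator.** Chen, Maleki and Jalali [4] use the Markov model to build a likelihood-based reconstruction algorithm, with independent looks as the ideal benchmark. Zheng [14] studies learning from partially coherent frames recorded by one array. With a fixed operator, the eigenvectors of $R$ turn the data into independent looks [14, Proposition 2]. This explains the form of Proposition 2.4(a). No such reduction is available when the operators vary.

3. **Correlation at low signal-to-noise ratio.** Sung, Tong and Poor [9] showed that correlation helps in detecting a scalar Gauss–Markov signal when additive noise dominates. Our effect occurs even when $\sigma=0$, because the unresolved pixels act as noise. The level of that noise itself depends on $R$ and $\Gamma$.

4. **Techniques.** Equations like (2.1) are familiar as asymptotic descriptions of linear receivers [10] and block Gaussian matrices [6]. We need a nonasymptotic comparison that is uniform in $R$, $\Gamma$ and $\sigma$, with tails strong enough for a union bound over images. We obtain it by whitening with the solution of (2.1) for a deliberately *wrong* number of sensors. Too many sensors give the lower bound on the risk, and too few give the upper bound. Lemma 4.1 shows that this changes $L_{\rm eff}$ only by constants. Our random matrix input is the inequality of Bandeira, Boedihardjo and van Handel [1]. The final steps, Fano's inequality and maximum likelihood over a net, are classical.

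Our results are statistical and assume that $R$ is known. We do not address efficient computation or adaptively chosen operators.

## 4 Preliminaries

We assume $\sigma>0$ unless stated otherwise.

### 4.1 Results on the fixed point

Define the positive linear maps
$$\mathcal T(Z)=R^{1/2}(\Gamma\circ Z)R^{1/2},\qquad\mathcal T^*(Z)=\Gamma\circ(R^{1/2}ZR^{1/2}).$$
They are adjoint for the trace inner product. For real $\mu>0$, put
$$\Phi_\mu(S)=\sigma^2I+n\,\mathcal T^*\big((I+\mu\mathcal T(S^{-1}))^{-1}\big),\qquad S_0=\sigma^2I+n\,\Gamma\circ R.$$

**Lemma 4.1.** The map $\Phi_\mu$ has a unique positive definite fixed point $S_\mu$. It is the limit of the iteration started at $S_0$, and $\sigma^2I\preceq S_\mu\preceq S_0$. Put $H_\mu=\mu\mathcal T(S_\mu^{-1})$ and $K_\mu=\phi(H_\mu)$.

(i) Let $S\succ0$. If $S\preceq\Phi_\mu(S)$, then $S\preceq S_\mu$. If $S\succeq\Phi_\mu(S)$, then $S\succeq S_\mu$.

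(ii) $K_\mu$ is nondecreasing in $\mu$ and nonincreasing in $\sigma$.

(iii) For $t\ge1$, $\;\|K_{t\mu}\|_{\rm HS}\le6t\|K_\mu\|_{\rm HS}$.

The proof is in Appendix A. Note that $L_{\rm eff}=\|K_m\|_{\rm HS}^2$.

### 4.2 Matrix concentration

Let $M=\sum_\alpha g_\alpha M_\alpha$ be an $n_1\times n_2$ matrix, with $M_\alpha$ deterministic and $g_\alpha$ i.i.d. $N(0,1)$. Define
$$v(M)^2=\sup_{\|Z\|_{\rm HS}=1}\mathbb E\langle Z,M\rangle^2,\qquad v_*(M)^2=\sup_{\|u\|=\|u'\|=1}\mathbb E(u^\top Mu')^2.$$
Thus $v$ and $v_*$ are the Lipschitz constants of $g\mapsto M$ in the Hilbert–Schmidt and spectral norms.

**Lemma 4.2** (Bandeira, Boedihardjo and van Handel [1]). For an absolute constant $C$,
$$\mathbb E\|M\|\le C\Big(\|\mathbb EMM^\top\|^{1/2}+\|\mathbb EM^\top M\|^{1/2}+v(M)\log^{3/2}(n_1+n_2)\Big).$$

The following consequence is close to [1, Theorem 3.11]. We derive it in Appendix B.

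**Lemma 4.3.** There is an absolute constant $\eta\in(0,1/16]$ with the following property. If $\mathbb EMM^\top\preceq I$, $\mathbb EM^\top M\preceq\eta I$ and $v(M)^2\log^3(n_1+n_2)\le\eta$, then
$$\mathbb P\big(MM^\top\succeq\mathbb EMM^\top-\tfrac12I\big)\ge1-\exp\Big(-\frac1{80\,v_*(M)^2}\Big).$$

We take $c_0=\min(\eta/3,1/480)$ in (2.2). Then $\bar n\ge480\log(2\bar nL)$, and hence
$$e^{-\bar n/240}\le(2\bar nL)^{-2}\le1/48.\tag{4.1}$$

### 4.3 Divergences between two images

Let $U_\alpha=\mathrm{diag}(\Gamma^{1/2}e_\alpha)R^{1/2}$ for $\alpha\le L$. Then $\mathcal T(Z)=\sum_\alpha U_\alpha^\top ZU_\alpha$ and $\mathcal T^*(Z)=\sum_\alpha U_\alpha ZU_\alpha^\top$. With i.i.d. standard Gaussian $m\times n$ matrices $Z_\alpha$, we may write
$$\mathbf B:=\mathrm{diag}(A_1,\dots,A_L)(R^{1/2}\otimes I_n)=\sum_\alpha U_\alpha\otimes Z_\alpha.$$
Given the operators, the stacked data for the image $x$ have a centered Gaussian density $p_x$ with covariance
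$$\mathbf\Sigma_x=\sigma^2I+\mathbf B(I_L\otimes X^2)\mathbf B^\top,\qquad X=\mathrm{diag}(x).$$
For $d\in\mathbb R^n$, let $\mathbf D=I_L\otimes\mathrm{diag}(d)$ and define
$$\mathbf P=\mathbf B^\top(\sigma^2I+\mathbf B\mathbf B^\top)^{-1}\mathbf B=\phi(\mathbf B^\top\mathbf B/\sigma^2),\qquad F(d)=\operatorname{Tr}(\mathbf{PDPD}).$$
Since $0\preceq\mathbf P\preceq I$ and $\operatorname{rank}\mathbf P\le L\min(m,n)$, (1.3) gives
$$F(d)\le L\|d\|^2,\qquad F(d)\le L\min(m,n)\|d\|_\infty^2.\tag{4.2}$$

**Lemma 4.4.** Let $x,x'\in[x_{\min},x_{\max}]^n$ and $d=x^2-x'^2$, with squares taken entrywise. For any operators,
$$\mathrm{KL}(p_x\|p_{x'})\le CF(d),\qquad\int\sqrt{p_xp_{x'}}\le e^{-cF(d)}.$$
Moreover, $\int p_x^2/p_{x'}\le2$ whenever $\|x-x'\|\le c/\sqrt L$.

*Proof.* Both covariances lie between constant multiples of $\sigma^2I+\mathbf B\mathbf B^\top$. So the eigenvalues $\theta_i$ of $\mathbf\Sigma_{x'}^{-1}\mathbf\Sigma_x$ lie in $[c,C]$. By (1.3),
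$$\sum_i(\theta_i-1)^2=\operatorname{Tr}\big[(\mathbf\Sigma_{x'}^{-1}\mathbf{BDB}^\top)^2\big]\asymp F(d).$$
The three quantities in the lemma equal
$$\frac12\sum_i(\theta_i-1-\log\theta_i),\qquad\prod_i\Big(\frac{2\sqrt{\theta_i}}{1+\theta_i}\Big)^{1/2},\qquad\prod_i\big(1-(\theta_i-1)^2\big)^{-1/2},$$
the last provided all $\theta_i<2$. The first two bounds follow by Taylor's theorem. For the third, (4.2) gives $\sum_i(\theta_i-1)^2\le3/4$ when $c$ is small, so the product is at most 2. ∎

### 4.4 Whitening by the fixed point

Choose $h\le m$ sensors and a number $\epsilon>0$. Let $\mathbf B_h$ be obtained from $\mathbf B$ by keeping only the corresponding $h$ rows of each $Z_\alpha$. Take $S=S_\mu$ and $K=K_\mu$ at $\mu=\epsilon h$, and put $G=I-K=(I+H_\mu)^{-1}$.

Write $\mathbf S=S\otimes I_h$, $\mathbf K=K\otimes I_n$ and $\mathbf G=G\otimes I_n$. Define
$$\widetilde{\mathbf B}=\sqrt\epsilon\,\mathbf S^{-1/2}\mathbf B_h,\qquad\mathbf Y=\widetilde{\mathbf B}\mathbf G^{1/2},\qquad\mathbf E=\mathbf Y^\top\mathbf Y-\mathbf K,$$
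$$\mathbf Q=\mathbf K+\mathbf G^{1/2}\mathbf E\mathbf G^{1/2}=\mathbf K^2+\mathbf G^{1/2}\mathbf Y^\top\mathbf Y\mathbf G^{1/2}.$$

**Lemma 4.5.** We have
$$\mathbb E\mathbf Y^\top\mathbf Y=\mathbf K,\qquad\mathbb E\mathbf Y\mathbf Y^\top=\epsilon(I-\sigma^2\mathbf S^{-1}),\tag{4.3}$$
$$v_*(\mathbf Y)^2\le\min(\epsilon/n,1/h),\qquad v(\mathbf Y)^2\le q\min(\epsilon/n,1/h).\tag{4.4}$$
Furthermore, $I+\mathbf E\succ0$ and
$$\phi(\widetilde{\mathbf B}^\top\widetilde{\mathbf B})=I-\mathbf G^{1/2}(I+\mathbf E)^{-1}\mathbf G^{1/2}=\mathbf Q-\mathbf G^{1/2}\mathbf E(I+\mathbf E)^{-1}\mathbf E\mathbf G^{1/2}.\tag{4.5}$$

*Proof.* We have $\mathbf Y=\sum_\alpha V_\alpha\otimes Z_\alpha$, where $V_\alpha=\sqrt\epsilon\,S^{-1/2}U_\alpha G^{1/2}$ and $Z_\alpha$ is now $h\times n$. The fixed point equations give
$$h\sum_\alpha V_\alpha^\top V_\alpha=K\preceq I,\qquad n\sum_\alpha V_\alpha V_\alpha^\top=\epsilon(I-\sigma^2S^{-1})\preceq\epsilon I.\tag{4.6}$$
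This proves (4.3).

View unit vectors $u,u'$ as $L\times h$ and $L\times n$ matrices. The variance of $\langle u,\mathbf Yu'\rangle$ is $\sum_\alpha\|u^\top V_\alpha u'\|_{\rm HS}^2$. Dropping either outer factor and using (4.6) bounds $v_*$.

Next, $v(\mathbf Y)^2$ is the norm of the Gram matrix $(\langle V_\alpha,V_\beta\rangle)$. Both $\Gamma^{1/2}$ and $S$ are block diagonal along the groups of looks. So for $\alpha$ in a group $J$, the matrix $V_\alpha$ vanishes outside the rows in $J$. Its rows lie in the span of the rows of $R^{1/2}G^{1/2}$ indexed by $J$.

The Gram matrix is therefore block diagonal. The trace of its $J$-block equals the trace of $\sum_{\alpha\in J}V_\alpha V_\alpha^\top$ and of $\sum_{\alpha\in J}V_\alpha^\top V_\alpha$. Both have rank at most $q$, so (4.6) bounds $v$.

Finally,
$$I+\mathbf E=\mathbf G+\mathbf Y^\top\mathbf Y=\mathbf G^{1/2}(I+\widetilde{\mathbf B}^\top\widetilde{\mathbf B})\mathbf G^{1/2}.$$
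Invert this and use $(I+\mathbf E)^{-1}=I-\mathbf E+\mathbf E(I+\mathbf E)^{-1}\mathbf E$ to get (4.5). ∎

## 5 Proof of the lower bounds in Theorems 2.3 and 2.8

### 5.1 Bounding the Kullback–Leibler divergence

**Proposition 5.1.** Under (2.2), there is an event $\mathcal E$, determined by the operators, with $\mathbb P(\mathcal E)\ge1/2$ and
$$\mathbb E[F(d)\mathbf 1_{\mathcal E}]\le CL_{\rm eff}\|d\|^2\qquad\text{whenever }\textstyle\sum_id_i=0.$$

*Proof.* Use Section 4.4 with $h=m$ and $\epsilon=1/\eta$. By (4.3), (4.4) and (2.2), Lemma 4.3 applies to $M=\sqrt\eta\,\mathbf Y$, and $v_*(M)^2\le1/\bar n$. Let $\mathcal E$ be the event it provides. Its probability exceeds $1/2$ by (4.1).

On $\mathcal E$,
$$\epsilon\sigma^2\mathbf S^{-1}+\widetilde{\mathbf B}\widetilde{\mathbf B}^\top\succeq\epsilon\sigma^2\mathbf S^{-1}+\mathbf Y\mathbf Y^\top\succeq\tfrac\epsilon2I\succeq I.$$
The left side also dominates $\widetilde{\mathbf B}\widetilde{\mathbf B}^\top$, so it dominates $\frac12(I+\widetilde{\mathbf B}\widetilde{\mathbf B}^\top)$. By (4.5),
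$$\mathbf P=\widetilde{\mathbf B}^\top(\epsilon\sigma^2\mathbf S^{-1}+\widetilde{\mathbf B}\widetilde{\mathbf B}^\top)^{-1}\widetilde{\mathbf B}\preceq2\phi(\widetilde{\mathbf B}^\top\widetilde{\mathbf B})\preceq2\mathbf Q.$$
Since $\mathbf Q\succeq0$ always, (1.3) gives $F(d)\mathbf 1_{\mathcal E}\le4\operatorname{Tr}(\mathbf{QDQD})$.

Put $W_\alpha=V_\alpha G^{1/2}$. Then $\mathbf Q=\mathbf K^2+\sum_{\alpha,\beta}W_\alpha^\top W_\beta\otimes Z_\alpha^\top Z_\beta$ and $\mathbb E\mathbf Q=\mathbf K$. Wick's formula yields
$$\mathbb E\operatorname{Tr}(\mathbf{QDQD})=\|K\|_{\rm HS}^2\|d\|^2+m\Big(\sum_id_i\Big)^2\sum_{\alpha,\beta}\|W_\alpha^\top W_\beta\|_{\rm HS}^2+m\|d\|^2\sum_{\alpha,\beta}\operatorname{Tr}\big[(W_\beta W_\alpha^\top)^2\big].$$
The middle term vanishes. By (4.6), the last sum is at most
$$\sum_{\alpha,\beta}\|W_\beta W_\alpha^\top\|_{\rm HS}^2=\Big\|\sum_\alpha W_\alpha^\top W_\alpha\Big\|_{\rm HS}^2=\frac{\|KG\|_{\rm HS}^2}{m^2}.$$
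Hence $\mathbb E[F(d)\mathbf 1_{\mathcal E}]\le8\|K_{m/\eta}\|_{\rm HS}^2\|d\|^2$. Lemma 4.1(iii) completes the proof. ∎

### 5.2 Construction of the signal class

Let $n'=\lfloor n/2\rfloor$. By the Varshamov–Gilbert bound [8, Lemma 4.7], the cube $\{0,1\}^{n'}$ contains at least $e^{n'/8}$ points at pairwise Hamming distance at least $n'/4$. Keep
$$r=\lfloor\min(n^{k/2},e^{n'/8})\rfloor$$
of them. By (2.3), $r\ge16$ and $\log r\ge ck\log n$.

For $0<\delta\le x_{\max}-x_{\min}$, associate with each retained point $\omega$ the image
$$x^\omega=x_{\min}\mathbf 1+\delta\,(\omega,\ \mathbf 1-\omega,\ 0),$$
where the last coordinate is present only for odd $n$. These images all have the same norm. For any two of them, $d=x^2-x'^2$ satisfies
$$\textstyle\sum_id_i=0,\qquad\|d\|_\infty\le2x_{\max}\delta,\qquad\|x-x'\|^2\ge n\delta^2/6.$$
They form a class $\mathcal C\in\mathcal F_{a,b,k,n}$. Indeed, one ball covers $\mathcal C$ if $\varepsilon\ge a\sqrt n$, and otherwise $(an^b/\varepsilon)^k\ge n^{k/2}\ge r$.

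### 5.3 Concluding the proof

Condition on $\mathcal E$. By Lemma 4.4 and Proposition 5.1, the joint laws of the operators and data under any two images in $\mathcal C$ have divergence at most $CnL_{\rm eff}\delta^2$. Choose
$$\delta^2=c\min\Big\{1,\frac{\log r}{nL_{\rm eff}}\Big\}$$
with $c$ small enough that this divergence is at most $\frac14\log r$.

Since $\log2\le\frac14\log r$, Fano's inequality shows that every rule for identifying the image errs with average conditional probability at least $1/2$. Apply this to the point of $\mathcal C$ nearest to $\hat x$. An error forces $\|\hat x-x_o\|^2\ge n\delta^2/24$, so $\mathcal R_2(\mathcal C)\ge\delta^2/96$. This proves Theorem 2.3 for $\sigma>0$.

For Theorem 2.8, omit the conditioning and use the second bound in (4.2), which holds for arbitrary operators. This replaces $nL_{\rm eff}$ by $L\min(m,n)$.

Finally, let $\sigma=0$ and choose $\delta$ using the noiseless value of $L_{\rm eff}$. By Lemma 4.1(ii), the bound $\delta^2/96$ holds for this class at every positive noise level. Take an estimator for the noiseless model, which we may assume has values in $[x_{\min},x_{\max}]^n$. Apply it to the projection of the noisy data onto the range of $\mathbf B$.

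Given the operators, the law of this projection converges in total variation to the noiseless law as $\sigma\downarrow0$, because the limit is a nondegenerate Gaussian on that range. The risks at the finitely many images therefore converge, and the bound persists. The same argument applies to Theorem 2.8. ∎

## 6 Proof of the upper bound in Theorem 2.2

### 6.1 A lower tail bound for the divergence

**Proposition 6.1.** Under (2.2), there is an event $\mathcal G$, determined by the operators, with $\mathbb P(\mathcal G^c)\le(nL)^{-2}$ and the following property. For all $d\ne0$ and $0<t\le\|d\|_\infty^{-2}$,
$$\mathbb E\big[e^{-tF(d)}\mathbf 1_{\mathcal G}\big]\le3\exp\big(-c\,t\,L_{\rm eff}\|d\|^2\big).$$

*Proof.* **Splitting the sensors.** Choose two disjoint sets of $h=\lfloor m/2\rfloor\ge m/3$ sensors. Apply Section 4.4 to each with $\epsilon=\eta$. This gives independent matrices $\mathbf Y_1,\mathbf Y_2$ with the same $K=K_{\eta h}$.

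Put $\mathbf P_i=\phi(\widetilde{\mathbf B}_i^\top\widetilde{\mathbf B}_i)$. Since $\eta S^{-1}\preceq\sigma^{-2}I$, we have $\widetilde{\mathbf B}_i^\top\widetilde{\mathbf B}_i\preceq\mathbf B^\top\mathbf B/\sigma^2$ and so $\mathbf P_i\preceq\mathbf P$. By (1.3),
$$F(d)\ge f^2,\qquad f:=\operatorname{Tr}(\mathbf P_1\mathbf D\mathbf P_2\mathbf D)^{1/2}.$$

Let $\mathcal G_i=\{\mathbf E_i\succeq-\frac12I\}$ and $\mathcal G=\mathcal G_1\cap\mathcal G_2$. By (4.4), $v(\mathbf Y_i)^2\le3q/\bar n$ and $v_*(\mathbf Y_i)^2\le3/\bar n$. Lemma 4.3 therefore applies to $\mathbf Y_i^\top$ and gives $\mathbb P(\mathcal G_i^c)\le e^{-\bar n/240}$. The bound on $\mathbb P(\mathcal G^c)$ follows from (4.1).

**Bounding the mean.** We claim that
$$\mathbb E[\mathbf P_i\mathbf 1_{\mathcal G_i}]\succeq\tfrac12\mathbf K.\tag{6.1}$$
Suppress $i$ on the matrices $\mathbf Y,\mathbf E,\mathbf Q$. On $\mathcal G_i$, identity (4.5) gives $\mathbf P_i\succeq\mathbf Q-2\mathbf G^{1/2}\mathbf E^2\mathbf G^{1/2}$.

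For a fixed vector $u$, the variable $u^\top\mathbf Qu$ is a nonnegative constant plus a sum of squares of centered Gaussians. Its $L^2$ norm is thus at most $\sqrt3$ times its mean $u^\top\mathbf Ku$. Cauchy–Schwarz and (4.1) give $\mathbb E[\mathbf Q\mathbf 1_{\mathcal G_i}]\succeq\frac34\mathbf K$.

Write $\mathbf Y=\sum_\alpha g_\alpha Y_\alpha$ with scalar standard Gaussians $g_\alpha$. By Wick's formula and Cauchy–Schwarz,
$$\mathbb E\|\mathbf Eu\|^2=\sum_{\alpha,\beta}\Big(\|Y_\beta^\top Y_\alpha u\|^2+\langle Y_\beta^\top Y_\alpha u,Y_\alpha^\top Y_\beta u\rangle\Big)\le2\sum_{\alpha,\beta}\|Y_\beta^\top Y_\alpha u\|^2\le2\eta\,u^\top\mathbf Ku.$$
The last step uses (4.3). Hence $2\mathbf G^{1/2}\mathbb E[\mathbf E^2]\mathbf G^{1/2}\preceq4\eta\mathbf K\preceq\frac14\mathbf K$, which proves (6.1).

By independence, (1.3) and Lemma 4.1(iii),
$$\mathbb E[f^2\mathbf 1_{\mathcal G}]\ge\tfrac14\|K_{\eta h}\|_{\rm HS}^2\|d\|^2\ge cL_{\rm eff}\|d\|^2.\tag{6.2}$$

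**Concentration.** Define
$$\mathbf T_i=\begin{bmatrix}\mathbf G^{1/2}\\ \mathbf Y_i\end{bmatrix},$$
and let $\mathbf\Pi_i$ be the orthogonal projection onto the orthogonal complement of its range. We have $\mathbf T_i^\top\mathbf T_i=I+\mathbf E_i$. By (4.5), the upper left block of $\mathbf\Pi_i$ is $\mathbf P_i$, and so
$$f=\|\mathbf\Pi_1\,\mathrm{diag}(\mathbf D,0)\,\mathbf\Pi_2\|_{\rm HS}.$$
On $\mathcal G_i$ the pseudoinverse satisfies $\|\mathbf T_i^+\|\le\sqrt2$. For two realizations in $\mathcal G_i$, the second marked by a prime,
$$\mathbf\Pi_i-\mathbf\Pi_i'=\mathbf\Pi_i(I-\mathbf\Pi_i')-(I-\mathbf\Pi_i)\mathbf\Pi_i',\qquad\mathbf\Pi_i(I-\mathbf\Pi_i')=\mathbf\Pi_i(\mathbf T_i'-\mathbf T_i)(\mathbf T_i')^+.$$
The other term is treated symmetrically. Thus $\|\mathbf\Pi_i-\mathbf\Pi_i'\|_{\rm HS}\le2\sqrt2\|\mathbf Y_i-\mathbf Y_i'\|_{\rm HS}$.

On $\mathcal G$, therefore, $f$ is a Lipschitz function of the underlying standard Gaussians, with constant at most $4v(\mathbf Y_1)\|d\|_\infty\le\ell:=\|d\|_\infty$. By McShane's extension theorem, it agrees on $\mathcal G$ with a nonnegative $\ell$-Lipschitz function $\tilde f$ defined everywhere.

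Put $\bar f=\mathbb E\tilde f$. The Gaussian Poincaré inequality and (6.2) give $\bar f^2\ge cL_{\rm eff}\|d\|^2-\ell^2$. Gaussian concentration gives $\mathbb P(\tilde f\le\bar f/2)\le e^{-\bar f^2/(8\ell^2)}$. Since $t\ell^2\le1$,
$$\mathbb E[e^{-tF(d)}\mathbf 1_{\mathcal G}]\le e^{-t\bar f^2/4}+e^{-\bar f^2/(8\ell^2)}\le2e^{-t\bar f^2/8}\le2e^{1/8}e^{-ctL_{\rm eff}\|d\|^2/8}.\qquad∎$$

### 6.2 Proof of Theorem 2.2

Let $\mathcal N\subset[x_{\min},x_{\max}]^n$ be a $\delta$-net of $\mathcal C$, where $\delta=\min(a,c/\sqrt L)$ and $c$ is as in Lemma 4.4. We may take $\log|\mathcal N|\le Ck\log(nL)$. Let $\hat x$ maximize the likelihood over $\mathcal N$. Fix $x_o\in\mathcal C$ and a point $x'\in\mathcal N$ within distance $\delta$ of it.

First suppose the data come from $x'$. The event $\hat x=x$ requires $p_x\ge p_{x'}$ at the data. Given the operators, its probability is at most $\int\sqrt{p_xp_{x'}}$.

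For $d=x^2-x'^2$ we have $\|d\|_\infty\le x_{\max}^2$ and $\|d\|\ge2x_{\min}\|x-x'\|$. Lemma 4.4, Proposition 6.1 with a small constant $t$, and a union bound give
$$\mathbb P_{x'}\big(\|\hat x-x'\|^2>s\big)\le(nL)^{-2}+3|\mathcal N|e^{-cL_{\rm eff}s}.$$
By Cauchy–Schwarz and the last part of Lemma 4.4, every event $\mathcal A$ satisfies $\mathbb P_{x_o}(\mathcal A)\le\sqrt{2\mathbb P_{x'}(\mathcal A)}$. Integrating the resulting tail bound, capped at 1, over $0\le s\le nx_{\max}^2$ gives
$$\mathbb E_{x_o}\|\hat x-x_o\|^2\le2\delta^2+\frac CL+\frac{C(1+\log|\mathcal N|)}{L_{\rm eff}}\le\frac{Ck\log(nL)}{L_{\rm eff}},$$
where we used $L_{\rm eff}\le L$. The bound $\mathcal R_2\le x_{\max}^2$ is trivial.

For $\sigma=0$, add artificial noise to the data and average the estimator over it. By Jensen's inequality this averaging does not increase the risk. Then let the added variance tend to zero. ∎

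## 7 Proofs of the explicit rates

All constants in this section are absolute. Statements for $\sigma=0$ follow by taking limits.

### 7.1 Proof of Proposition 2.4

(a) In both cases $\mathcal T(Z)=\mathcal T^*(Z)=RZ$ whenever $Z$ is a polynomial in $R$. The iteration in Lemma 4.1 stays among such matrices, so (2.1) decouples along the eigenvectors of $R$.

For an eigenvalue $\lambda>0$, the corresponding eigenvalues $s$ of $S_m$ and $\kappa$ of $K_m$ satisfy
$$s=\sigma^2+n\lambda(1-\kappa),\qquad\kappa=\frac{m\lambda}{s+m\lambda}=\frac{m\lambda(1-\kappa)}s.$$
Hence
$$\frac{m\lambda}{\sigma^2+(m+n)\lambda}\le\kappa\le\min\Big(1,\frac mn,\frac{m\lambda}{\sigma^2}\Big).\tag{7.1}$$
Zero eigenvalues contribute nothing.

(b) By adjointness and (2.1),
$$\operatorname{Tr}K_m=m\operatorname{Tr}\big[S_m^{-1}\mathcal T^*((I+H_m)^{-1})\big]=\frac mn\operatorname{Tr}(I-\sigma^2S_m^{-1}).\tag{7.2}$$
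Also $\operatorname{Tr}K_m\le L$ and $K_m\preceq H_m\preceq mR/\sigma^2$. Together these give $\operatorname{Tr}K_m\le\gamma L$. Now use $L_{\rm eff}\le\min\{\operatorname{Tr}K_m,(\operatorname{Tr}K_m)^2\}$.

(c) Let $\lambda=\lambda_{\min}(R)$ and $s=(n-m)\lambda$. Then
$$\Phi_m(sI)\succeq n\,\Gamma\circ\big(R^{-1}+\tfrac msI\big)^{-1}\succeq\frac{n}{1/\lambda+m/s}I=sI.$$
So $S_m\succeq sI$. Combine (7.2) with $L_{\rm eff}\ge(\operatorname{Tr}K_m)^2/L$. Equality for $R=I$ and $\sigma=0$ follows from (7.1).

(d) From $S_m\preceq S_0$ we get $H_m\succeq H_0$. Hence $K_m\succeq\phi(H_0)\succeq H_0/(1+\|H_0\|)$, which is the lower bound.

For the upper bound, put $\beta=\max(1,\|H_0\|)$ and $\mu=m/(2\beta)$. Then
$$\Phi_\mu(S_0/2)=\sigma^2I+n\mathcal T^*\big((I+H_0/\beta)^{-1}\big)\succeq S_0/2.$$
Thus $S_\mu\succeq S_0/2$ and $K_\mu\preceq H_\mu\preceq H_0/\beta$. Apply Lemma 4.1(iii) with $t=2\beta$. ∎

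### 7.2 Proof of Theorem 2.7

Let $\tau_*=\min(\tau,L)$, and let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $R$. Summing geometric series gives $\|R\|_{\rm HS}^2\asymp L\tau_*$ and $\lambda_1\le2\tau_*$. Also $\lambda_1\ge\|R\|_{\rm HS}^2/L\ge c\tau_*$.

If $\Delta$ is the Laplacian of the path on $L$ vertices, then
$$(1-\rho^2)R^{-1}=(1-\rho)^2I+\rho\Delta+\rho(1-\rho)(e_1e_1^\top+e_Le_L^\top).\tag{7.3}$$
The eigenvalues of $\Delta$ are $4\sin^2\frac{\pi(j-1)}{2L}$, and those of $\Delta+e_1e_1^\top+e_Le_L^\top$ are $4\sin^2\frac{\pi j}{2L+2}$. Using $1/\tau\le1-\rho^2\le2/\tau$ and $(1-\rho)^2+4\rho\ge1$, we obtain
$$\frac{\tau(j-1)^2}{2L^2}\le\frac1{\lambda_j}\le\frac1\tau+\frac{\pi^2\tau j^2}{L^2}.\tag{7.4}$$

**Upper bounds.** Proposition 2.4(b) gives $L_{\rm eff}\le\gamma L$.

Here $H_0=mR/(n+\sigma^2)$. If $\gamma<1$, then $H_0\preceq\gamma R$, so Proposition 2.4(d) gives $L_{\rm eff}\le C\gamma^2L\tau_*$. For $\gamma=1$ this bound is trivial.

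Finally, $H_m\preceq mR/\sigma^2$ and (7.4) give
$$L_{\rm eff}\le\operatorname{Tr}K_m\le1+\sum_{j\ge1}\min\Big(1,\frac{2mL^2}{\sigma^2\tau j^2}\Big)\le1+2L\sqrt{\frac{2m}{\sigma^2\tau}}.$$

**Lower bound when $\gamma\tau_*\le1$.** We have $H_m\succeq H_0\succeq\gamma R/2$ and $\|\gamma R/2\|\le1$. So $K_m\succeq\gamma R/4$, and $L_{\rm eff}\ge c\gamma^2L\tau_*$.

**Lower bound when $\gamma\tau_*>1$.** Put $p=\lceil1/\gamma\rceil$ and $s=\max(\sigma^2/m,\ p^2/\tau)$. Then $p\le L$, $p\le2/\gamma$ and $s\le4/\gamma\le4\tau_*$.

Let $\omega\sim N(0,R)$ be observed in white noise of variance $s$. The $l$th diagonal entry of $R(I+R/s)^{-1}$ is the minimum mean squared error for estimating $\omega_l$. Averaging $p$ consecutive observations that include the $l$th shows that this error is at most
$$2(1-\rho^{p})+\frac sp\le\frac{2p}\tau+\frac sp\le\frac{3s}p\le\frac{3ms}n.$$
Consequently $\Phi_{4m}(4msI)\preceq(\sigma^2+3ms)I\preceq4msI$. By Lemma 4.1(i), $H_{4m}\succeq R/s$. By Lemma 4.1(iii),
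$$L_{\rm eff}\ge c\sum_j(1+s/\lambda_j)^{-2}.$$
The term $j=1$ is bounded below because $s\le4\tau_*$. By (7.4), so is every term with
$$j\le\frac L{\sqrt{\tau s}}=\min\Big(\frac Lp,\ L\sqrt{\frac m{\sigma^2\tau}}\Big).$$
Hence $L_{\rm eff}\ge c\big(1+\min\{\gamma L,\ L\sqrt{m/(\sigma^2\tau)}\}\big)$. ∎

### 7.3 Proof of Theorem 2.9

The matrix $\Gamma\circ R$ is the Markov correlation matrix with parameter $\rho\rho_A$. It is invertible, so Proposition 2.4(d) extends to $\sigma=0$. Comparing the tridiagonal entries in (7.3) gives
$$\Gamma\circ(\Gamma\circ R)^{-1}=(1-\vartheta)R^{-1}+\vartheta I,\qquad\vartheta=\frac{1-\rho_A^2}{1-\rho^2\rho_A^2}\asymp\min\Big(1,\frac\tau{\tau_A}\Big).$$
Thus $H_0=\frac mn\big((1-\vartheta)I+\vartheta R\big)$ and $\|H_0\|\le2m\tau/n\le2$. It follows that
$$L_{\rm eff}\asymp\|H_0\|_{\rm HS}^2=\frac{m^2}{n^2}\Big(L+\vartheta^2(\|R\|_{\rm HS}^2-L)\Big)\asymp\frac{m^2L}{n^2}(1+\vartheta^2\tau).\qquad∎$$

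## References

1. A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234, 2023. arXiv:2108.06312.
2. J. Chen, H. Yang, S. Liu, S. Jalali and A. Maleki. Minimax optimal coherent imaging via preconditioned gradient descent. arXiv:2612.14341, 2026.
3. X. Chen, S. Jana, C. A. Metzler, A. Maleki and S. Jalali. Multilook coherent imaging: theoretical guarantees and algorithms. arXiv:2505.23594, 2025.
4. X. Chen, A. Maleki and S. Jalali. Maximum likelihood reconstruction for multi-look digital holography with Markov-modeled speckle correlation. arXiv:2604.20154, 2026.
5. J. W. Goodman. *Speckle Phenomena in Optics*. Roberts and Company, 2007.
6. J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*, 2007.
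7. S. Liu, H. Yang, J. Chen and A. Maleki. Fundamental limits of coherent imaging in the presence of atmospheric turbulence. arXiv:2611.06784, 2026.
8. P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
9. Y. Sung, L. Tong and H. V. Poor. Neyman–Pearson detection of Gauss–Markov signals in noise: closed-form error exponent and properties. *IEEE Transactions on Information Theory* 52, 2006.
10. D. N. C. Tse and S. V. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory* 45, 1999.
11. R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications* 13, 1995.
12. H. Xing, S. Jana and A. Maleki. Minimax analysis of estimation problems in coherent imaging. arXiv:2508.18503, 2025.
13. A. S. Bandeira and M. T. Boedihardjo. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662, 2021.
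14. S. Zheng. Speckle, looks, and coherent nuisance: the sample complexity of learning from coherent wireless measurements. arXiv:2612.29951, 2026.
15. W. Zhou, S. Jalali and A. Maleki. Compressed sensing in the presence of speckle noise. *IEEE Transactions on Information Theory* 68, 2022.

## Appendix A. Proof of Lemma 4.1

**Existence.** The map $\Phi_\mu$ is continuous and order preserving, with values between $\sigma^2I$ and $S_0$. Its iterates from $S_0$ therefore decrease to a fixed point.

**Uniqueness, (i) and (ii).** We use the matrix form of an argument of Yates [11]. For $t\ge1$ and $H\succeq0$ we have $(I+H/t)^{-1}\preceq t(I+H)^{-1}$. Hence
$$\Phi_\mu(tS)\preceq t\Phi_\mu(S)-(t-1)\sigma^2I.$$
Suppose $S_-\preceq\Phi_\mu(S_-)$ and $S_+\succeq\Phi_\mu(S_+)$, with both matrices positive definite. Let $t$ be the least number with $S_-\preceq tS_+$. If $t>1$, then
$$S_-\preceq\Phi_\mu(tS_+)\preceq tS_+-(t-1)\sigma^2I,$$
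which contradicts minimality. Thus $S_-\preceq S_+$, proving uniqueness and (i). Part (ii) follows from (i), since $\Phi_\mu$ is nonincreasing in $\mu$ and increasing in $\sigma$.

**Proof of (iii).** Write $S,H,K$ and $G=I-K$ for the solution at $\mu$, and use primes for the solution at $t\mu$. By (i), $S'\preceq S$ and $G'\preceq G$.

Diagonalizing $S^{1/2}S'^{-1}S^{1/2}$ gives vectors $u_l$ and numbers $\nu_l\ge1$ such that
$$S^{-1}=\sum_lu_lu_l^\top,\qquad S'^{-1}=\sum_l\nu_lu_lu_l^\top,\qquad u_l^\top S'u_l=1/\nu_l.$$
Let $J=\{l:\nu_l>2\}$. Split $H'=t\mu\sum_l\nu_l\mathcal T(u_lu_l^\top)$ as $H_-+H_+$, where $H_+$ collects the terms with $l\in J$. Then $K'=K_-+K_+$, where $K_\pm=G'^{1/2}H_\pm G'^{1/2}$.

Since $H_-\preceq2tH$, two applications of (1.3) give
$$\|K_-\|_{\rm HS}^2=\operatorname{Tr}(G'H_-G'H_-)\le4t^2\operatorname{Tr}(GHGH)=4t^2\|K\|_{\rm HS}^2.$$
Since $0\preceq K_+\preceq I$ and $n\mathcal T^*(G')\preceq S'$,
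$$\|K_+\|_{\rm HS}^2\le\operatorname{Tr}K_+=t\mu\sum_{l\in J}\nu_l\,u_l^\top\mathcal T^*(G')u_l\le\frac{t\mu|J|}n.$$
To bound $|J|$, note that
$$\frac{|J|}2\le\sum_l\Big(1-\frac1{\nu_l}\Big)=\operatorname{Tr}[S^{-1}(S-S')]=\frac n\mu\operatorname{Tr}[H(K'-K)].$$
The identity $H=K+HK$ and the fact that $HK\succeq0$ give
$$\operatorname{Tr}[H(K'-K)]=\operatorname{Tr}(KK')-\operatorname{Tr}(HKG')\le\|K\|_{\rm HS}\|K'\|_{\rm HS}.$$
Combining these estimates,
$$\|K'\|_{\rm HS}\le2t\|K\|_{\rm HS}+\sqrt{2t\|K\|_{\rm HS}\|K'\|_{\rm HS}}\le3t\|K\|_{\rm HS}+\tfrac12\|K'\|_{\rm HS}.\qquad∎$$

## Appendix B. Proof of Lemma 4.3

Assume the hypotheses with some $\eta\le1$, to be fixed below. Write $M=\sum_\alpha g_\alpha M_\alpha$ with at most $n_1n_2$ terms, and put $v=v(M)$. Let $M'$ be an independent copy of $M$. Lemma 4.2 gives $\mathbb E\|M'\|\le C$.

We start with a standard Gaussian decoupling step, as in [13]. The pair $(M+M',M-M')/\sqrt2$ has the law of $(M,M')$. Together with Jensen's inequality, this gives
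$$\mathbb E\|MM^\top-\mathbb EMM^\top\|\le\mathbb E\|MM^\top-M'M'^\top\|\le2\,\mathbb E\|MM'^\top\|.$$
Given $M'$, the matrix $\Xi=MM'^\top$ is Gaussian, and its conditional parameters satisfy
$$v(\Xi)\le v\|M'\|,\qquad\|\mathbb E\Xi^\top\Xi\|\le\eta\|M'\|^2,\qquad\mathbb E\Xi\Xi^\top=\Omega\Omega^\top,$$
where $\Omega=[M_1M'^\top,M_2M'^\top,\dots]$. By Lemma 4.2, $\mathbb E\|\Xi\|\le C(\sqrt\eta+\mathbb E\|\Omega\|)$.

The matrix $\Omega$ is itself Gaussian, and
$$\mathbb E\Omega\Omega^\top=\sum_\alpha M_\alpha(\mathbb EM^\top M)M_\alpha^\top\preceq\eta I.$$
Also $\|\Omega\|_{\rm HS}\le\|M'\|_{\rm HS}$, so $v(\Omega)\le v$.

For a unit vector $u=(u_\alpha)$, the $i$th coordinate of $\Omega u$ is $\langle M',\sum_\alpha u_\alpha e_i^\top M_\alpha\rangle$. Therefore
$$\mathbb E\|\Omega u\|^2\le v^2\sum_i\Big\|\sum_\alpha u_\alpha e_i^\top M_\alpha\Big\|_{\rm HS}^2=v^2\sum_j\Big\|\sum_\alpha u_{\alpha,j}M_\alpha\Big\|_{\rm HS}^2\le v^4.$$
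The dimensions of $\Omega$ are at most $(n_1+n_2)^3$, so Lemma 4.2 gives $\mathbb E\|\Omega\|\le C\sqrt\eta$. We conclude that
$$\mathbb E\|MM^\top-\mathbb EMM^\top\|\le C\sqrt\eta.$$
Fix $\eta\le1/16$ so that the right side is less than $1/8$.

Finally, consider
$$\psi(M)=\min_{\|u\|=1}\Big(\|M^\top u\|^2+u^\top(I-\mathbb EMM^\top)u\Big)^{1/2}.$$
This is a $v_*(M)$-Lipschitz function of $(g_\alpha)$. By Markov's inequality, its median is at least $\sqrt{3/4}$. The event in the lemma is $\{\psi\ge\sqrt{1/2}\}$. Gaussian concentration about the median completes the proof, since $\frac12\big(\sqrt{3/4}-\sqrt{1/2}\big)^2>\frac1{80}$. ∎
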